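\documentclass[aip,amsmath,amssymb,preprint]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Least number of unstable degrees of freedom in local delayed feedback control of weakly and mutually coupled limit cycle oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An unstable phase difference of two weakly coupled oscillators can be stabilized by giving each of them a delayed feedback controller with an unstable degree of freedom. We ask how many such degrees of freedom a network needs. We consider connected networks of single-input single-output oscillators with two-way links, in the limit of weak coupling. Each controller sees only its own oscillator, and its variables evolve on the time scale of the oscillation or on that of the coupling. Stability is required at first order in the coupling. Under mild conditions on the inputs and outputs, we prove that every non-degenerate phase-locked state can be stabilized by a force that vanishes exactly on it. The least number of unstable degrees of freedom obeys a dichotomy. If the Jacobian of the phase model is symmetric, this number equals the number of unstable directions of the state, and a similar formula holds for all reciprocal networks. If the coupling around a single cycle is non-reciprocal, the number is at most two, whatever the size of the network. For generic link weights we find its exact value on every connected graph.
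\end{abstract}

\maketitle

\begin{quotation}
A network of oscillators can have many synchronized rhythms that are never observed because they are unstable. Delayed feedback can make such a rhythm visible without distorting it, but sometimes the controller must itself be unstable. The classical explanation is the odd-number limitation, which depends only on a parity. This suggests that one unstable variable should always be enough. We show that the suggestion fails for weakly coupled oscillators that are controlled separately. With symmetric interactions, each unstable direction of the rhythm costs one unstable variable. This cost is a consequence of reciprocity. Once a signal passes around some loop of the network more strongly in one direction than in the other, two unstable variables suffice for the whole network, and often none is needed.
\end{quotation}

\section{\label{sec:intro}Introduction}

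Delayed feedback control (DFC) stabilizes a periodic orbit by a force built from the difference between an output and its value one period earlier~\cite{pyr92}. Its best known obstruction is the odd-number limitation~\cite{nak97}. For autonomous systems the original formulation is false~\cite{fie07}, and the correct one is due to Hooton and Amann~\cite{hoo12}. Pyragas proposed to repair the parity by adding an unstable degree of freedom to the controller~\cite{pyr01}.

In a weakly coupled network, local DFC multiplies the coupling felt by each oscillator by a constant~\cite{nov12,nov15}, which the odd-number limitation forces to be positive. Novi\v{c}enko and Ratas~\cite{nr} made it negative by means of an unstable controller. With one such controller on each of two oscillators, they stabilized the unstable phase difference by a force that vanishes to first order in the coupling. Their work raises the question that we study here: which locked states of a network can be stabilized by local non-invasive feedback, and how much instability must the controllers contain?

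Earlier results do not give this number. Equivariant DFC uses the symmetry of the network and exchanges signals between its units~\cite{fie10}. Sieber's theorem on generic stabilizability uses the full state~\cite{sie16}. The any-number limitations of de Wolff and Schneider exclude certain commuting gain matrices, but do not count controller variables~\cite{dws21}. The Fisher--Fuller theorem stabilizes a generic matrix by rescaling its rows~\cite{ff58}, but says nothing about controllers that do more than rescale. In linear control theory, stabilization of one loop by a stable controller is decided by the interlacing of real poles and zeros~\cite{ybl74,vid85}. \"Ozg\"uler, \"Unyelio\u{g}lu and \"Ozg\"uner extended this criterion to decentralized control, where they proved it sufficient under a connectivity condition, and they also studied the least number of unstable controller poles~\cite{ou92,uoo95}. The limitation found below has a different origin, since the transfer matrix $(\sigma I-J)^{-1}$ of a phase model with Jacobian $J$ has no finite zeros.

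We show that the required number is a distance between connected components of the set $\det(\diag z-J)\neq0$ in $\mathbb{R}^N$. This step combines the one-loop theorem of Ref.~\cite{ybl74} with the idea of Corfmat and Morse of closing all loops but one generically~\cite{cm76}. The main step is then to find these components. For a general polynomial that is affine in each of $N$ variables there can be $2^N$ of them~\cite{bp22}. We prove that a connected network with two-way links has exactly $N+1$ if it is reciprocal, and at most four if it is neither reciprocal nor a ring.

Section~\ref{sec:prob} defines the problem and states the results. Section~\ref{sec:geom} gives the geometric reformulation, and Sec.~\ref{sec:class} solves it. Examples follow in Sec.~\ref{sec:ex} and conclusions in Sec.~\ref{sec:conc}. The appendices contain the Floquet analysis of the delay equations.

\section{\label{sec:prob}Problem formulation}

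\subsection{Phase-locked state of a weakly coupled network}

Consider $N\geq2$ oscillators with scalar inputs $r_i$ and scalar outputs $s_i$,
\begin{equation}
\dot{\mathbf{x}}_i=\mathbf{f}_i(\mathbf{x}_i,r_i)+\varepsilon\sum_{j=1}^N\mathbf{G}_{ij}(\mathbf{x}_j,\mathbf{x}_i),\qquad s_i=g_i(\mathbf{x}_i).
\label{eq:net}
\end{equation}
All functions are smooth, $\varepsilon>0$ is small, and the term $j=i$ accounts for detuning. For $\varepsilon=0$ and $r_i=0$, each oscillator has a stable limit cycle $\bm{\xi}_i$ of period $T$. Here stable means that the trivial Floquet multiplier (FM) is simple and all other FMs lie inside the unit circle. Let $\mathbf{v}_i$ be the phase response curve, with $\mathbf{v}_i^T\dot{\bm{\xi}}_i=1$, and let $\varphi_i(t)=\mathbf{v}_i^T(t)\,\partial_r\mathbf{f}_i(\bm{\xi}_i(t),0)$. We assume that the phase can be observed and influenced:

(A1) The output $g_i(\bm{\xi}_i(t))$ has least period $T$, and $\varphi_i\not\equiv0$.

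We measure phases in units of time and write $\langle\cdot\rangle$ for the average over a period. The control-free phase model is $\dot\theta=\varepsilon h(\theta)$, where
\[
h_i(\theta)=\sum_j\left\langle\mathbf{v}_i^T(t+\theta_i)\,\mathbf{G}_{ij}\big(\bm{\xi}_j(t+\theta_j),\bm{\xi}_i(t+\theta_i)\big)\right\rangle .
\]
A locked state is a point where all $h_i$ are equal. We shift the time origins of the cycles so that this point is $\theta=0$, and put $J=Dh(0)$. Then $J\one=0$, where $\one=(1,\dots,1)^T$. Our second assumption is non-degeneracy and mutual coupling:

(A2) Zero is an algebraically simple eigenvalue of $J$. For $i\neq j$, $J_{ij}\neq0$ if and only if $J_{ji}\neq0$. The graph formed by these links is connected.

For small $\varepsilon$, the locked state corresponds to a periodic orbit of the control-free network, with a period $T_\varepsilon=T+\mathcal{O}(\varepsilon)$ (Appendix~\ref{app:orbit}). This is the orbit to be stabilized.

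\subsection{\label{sec:contr}Local delayed feedback controllers}

Put $\tau=T_\varepsilon$ and $\Delta_i(t)=s_i(t-\tau)-s_i(t)$. The controller of the $i$th oscillator is
\begin{subequations}
\label{eq:contr}
\begin{align}
\dot{\mathbf{y}}_i&=\mathbf{F}_i\mathbf{y}_i+\mathbf{a}_i\Delta_i,\\
\dot{\mathbf{w}}_i&=\varepsilon\left(\mathbf{A}_i\mathbf{w}_i+\mathbf{b}_i\Delta_i\right),\\
r_i&=K_i\Delta_i+\mathbf{l}_i^T\mathbf{y}_i+\mathbf{c}_i^T\mathbf{w}_i .
\end{align}
\end{subequations}
The vectors $\mathbf{y}_i$ and $\mathbf{w}_i$ have arbitrary finite dimensions. All coefficients are smooth, $\varepsilon$-independent functions of finitely many samples $s_i(t-t_k)$ with $0\leq t_k<T$. The locked orbit, together with $\mathbf{y}_i=0$ and $\mathbf{w}_i=0$, solves the controlled equations. Hence the control is exactly non-invasive.

We call $\mathbf{y}_i$ and $K_i$ the fast part of the controller, and $\mathbf{w}_i$ its slow part. Conventional DFC has only the term $K_i\Delta_i$. The controller of Ref.~\cite{nr} is a fast part with a scalar $\mathbf{y}_i$ and $\mathbf{F}_i=\lambda_{\mathrm l}+\lambda_{\mathrm n}s_i(t)$.

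From now on, coefficients inside averages and FMs are evaluated along $\bm{\xi}_i$. A controller is \emph{admissible} if, for each $i$, the equation $\dot{\mathbf{y}}_i=\mathbf{F}_i\mathbf{y}_i$ has no FM equal to $1$, and the cycle of the uncoupled oscillator remains stable under the fast part alone. The second condition is the usual prerequisite for phase reduction. Both conditions hold if there is no fast part.

The controller \emph{stabilizes} the locked state if there is $c>0$ such that, for all small $\varepsilon>0$, the trivial FM of the controlled orbit is simple and all others satisfy $|\mu|\leq e^{-c\varepsilon}$. The orbit is then orbitally asymptotically stable in the nonlinear delay system~\cite{hvl93}.

The \emph{number of unstable degrees of freedom} is the number of FMs of the equations $\dot{\mathbf{y}}_i=\mathbf{F}_i\mathbf{y}_i$ outside the unit circle, plus the number of eigenvalues of the matrices $\langle\mathbf{A}_i\rangle$ with positive real part. Both are counted with multiplicity and summed over $i$. We denote by $\nu$ its minimum over all admissible stabilizing controllers.

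\subsection{Main results}

A cycle $i_1,\dots,i_L$ of the graph, with $L\geq3$, has two weights,
\[
W=J_{i_1i_2}J_{i_2i_3}\cdots J_{i_Li_1},\qquad W'=J_{i_2i_1}J_{i_3i_2}\cdots J_{i_1i_L}.
\]
The cycle is \emph{reciprocal} if $W=W'$, and the network is reciprocal if all its cycles are. Equivalently, $EJ$ is symmetric for some real invertible diagonal matrix $E$; one obtains $E$ by solving $E_iJ_{ij}=E_jJ_{ji}$ along a spanning tree. Trees and networks with symmetric $J$ are reciprocal. A \emph{ring} is a graph consisting of a single cycle.

\begin{theorem}
\label{th:main}
Assume (A1) and (A2). Then the locked state can be stabilized by an admissible controller, and $\nu$ depends only on $J$. The minimum is attained without fast parts, and the $\nu$ unstable degrees of freedom can be distributed among the oscillators in any prescribed way.

(a) Let the network be reciprocal, with $EJ$ symmetric. If $E$ has $p$ negative entries and $EJ$ has $q$ positive eigenvalues, then
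\begin{equation}
\nu=\min\{|p-q|,\ |p-q-1|\}.
\label{eq:rec}
\end{equation}
In particular, if $J_{ij}J_{ji}>0$ on every link, then $\nu$ is the number of unstable eigenvalues of $J$.

(b) If the network is not reciprocal, then $\nu\leq2$. If in addition $N$ is even or the graph is a ring, then $\nu\leq1$.
\end{theorem}

To give the exact value in case (b), call a link \emph{repulsive} if $J_{ij}<0$ and $J_{ji}<0$. Call $J$ \emph{balanced} if $J_{ij}J_{ji}>0$ on every link and all cycle weights are positive. Call $J$ \emph{polarized} if, within each row, the non-zero off-diagonal entries have one sign. In a polarized network, the oscillators for which this sign is negative are called contrarians, as in Ref.~\cite{hs11}.

\begin{theorem}
\label{th:exact}
Assume (A1) and (A2). Suppose that the graph is neither a tree nor a ring, and that no chordless cycle is reciprocal.

(i) If all links are repulsive, the graph is bipartite and $N$ is odd, then $\nu=2$.

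(ii) Otherwise, $\nu=1$ if $J$ is balanced and has a repulsive link, or if $J$ is polarized with a positive even number of contrarians.

(iii) In all remaining cases $\nu=0$.
\end{theorem}

On a given graph, the condition on chordless cycles holds for an open set of link weights of full measure. Trees are covered by Eq.~(\ref{eq:rec}), and non-reciprocal rings by Proposition~\ref{pr:ring} below.

\section{\label{sec:geom}Unstable degrees of freedom as a distance between chambers}

\subsection{Characteristic polynomial of the controlled network}

For $z\in\mathbb{R}^N$ define
\[
P(z)=\det(\diag z-J).
\]
The following lemma is proved in Appendix~\ref{app:floq}.

\begin{lemma}
\label{le:red}
The fast part of an admissible controller determines constants $\alpha_i\neq0$. One has $\alpha_i=1$ if the $i$th fast part is absent, and $\alpha_i<0$ only if $\dot{\mathbf{y}}_i=\mathbf{F}_i\mathbf{y}_i$ has a real FM larger than $1$. Put $\bar{\mathbf{A}}_i=\langle\mathbf{A}_i\rangle$, $\bar{\mathbf{b}}_i=T\langle\dot s_i\mathbf{b}_i\rangle$, $\bar{\mathbf{c}}_i=\langle\varphi_i\mathbf{c}_i\rangle$ and
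\begin{align}
z_i(\sigma)&=\sigma\left[\alpha_i^{-1}+\bar{\mathbf{c}}_i^T(\sigma I-\bar{\mathbf{A}}_i)^{-1}\bar{\mathbf{b}}_i\right],\label{eq:z}\\
\chi(\sigma)&=P(z(\sigma))\prod_i\det(\sigma I-\bar{\mathbf{A}}_i).\label{eq:chi}
\end{align}
Then $\chi$ is a polynomial of degree $N+\sum_i\dim\mathbf{w}_i$ with $\chi(0)=0$. The controller stabilizes the locked state if and only if all roots of $\chi(\sigma)/\sigma$ have negative real part.
\end{lemma}

Any real rational function $k_i$ with $k_i(\infty)=1$ can be realized as $z_i(\sigma)/\sigma$ without a fast part. Indeed, by (A1) the delayed samples of the output separate the points of the cycle. By the Stone--Weierstrass theorem, polynomials in these samples are dense among continuous $T$-periodic functions. One such polynomial $\beta_i$ therefore satisfies $\langle\dot s_i\beta_i\rangle\neq0$ and $\langle\varphi_i\beta_i\rangle\neq0$. Take a minimal realization $k_i=1+\mathbf{c}^T(\sigma I-\mathbf{A})^{-1}\mathbf{b}$ with constant matrices, and use
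\begin{equation}
\dot{\mathbf{w}}_i=\varepsilon\left(\mathbf{A}\mathbf{w}_i+\frac{\beta_i\Delta_i}{T\langle\dot s_i\beta_i\rangle}\mathbf{b}\right),\qquad
r_i=\frac{\beta_i}{\langle\varphi_i\beta_i\rangle}\mathbf{c}^T\mathbf{w}_i .
\label{eq:real}
\end{equation}
The unstable degrees of freedom of this controller are the poles of $k_i$ in the open right half-plane.

\subsection{Chambers and corners}

A \emph{chamber} is a connected component of $\{z\in\mathbb{R}^N:P(z)\neq0\}$. Fix $R>\max_i\sum_j|J_{ij}|$. The \emph{corner} of a sign vector $e\in\{\pm1\}^N$ is the convex set where $e_iz_i>R$ for all $i$. There $\diag z-J$ is strictly diagonally dominant, so $P$ is non-zero and has the sign $\prod_ie_i$. The corner thus lies in one chamber, which we denote by $[e]$.

For a set $I$ of oscillators, let $P_I(z_I)$ be the corresponding principal minor of $\diag z-J$, with $P_\emptyset=1$. Its chambers and corners are defined in the same way.

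\begin{lemma}
\label{le:corner}
(a) Every chamber of $P$, or of any $P_I$, contains a corner.

(b) Let $z_I$ lie in the chamber of $P_I$ that contains the corner of $e_I$. If $e_jz_j$ is large enough for all $j\notin I$, then $z\in[e]$. The threshold is locally uniform in $z_I$.
\end{lemma}

\begin{proof}
(a) The polynomial is affine in each variable. Move the coordinates one at a time, each in a direction in which the modulus of the polynomial does not decrease, until all exceed $R$ in modulus.

(b) Join $z_I$ to the corner of $e_I$ by a path on which $P_I\neq0$. As $|z_j|\to\infty$ for all $j\notin I$, the ratio $P/\prod_{j\notin I}z_j$ tends to $P_I$ uniformly on a compact neighborhood of this path.
\end{proof}

Call $[e]$ and $[e']$ \emph{adjacent} if $e$ and $e'$ differ in one entry. This makes the set of chambers a connected graph. By (A2), $P(\sigma\one)$ has a simple zero at $\sigma=0$. The origin is therefore a regular point of the surface $P=0$, and a small neighborhood of it meets exactly two chambers. We call them $\Omega_+$ and $\Omega_-$, where $\pm\sigma\one\in\Omega_\pm$ for small $\sigma>0$. The signs of $P$ on them are opposite.

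\begin{proposition}
\label{pr:dist}
The number $\nu$ is the distance from $\{\Omega_+,\Omega_-\}$ to the target chamber $[\one]$ in the graph of chambers.
\end{proposition}

The next two subsections prove the two inequalities.

\subsection{Necessity}

Take an admissible stabilizing controller. Replace $\mathbf{A}_i$ by $\mathbf{A}_i-\delta I$ with a small $\delta>0$, so that every $\bar{\mathbf{A}}_i$ is invertible. By Lemma~\ref{le:red} the controller still stabilizes, and its number of unstable degrees of freedom has not increased.

We follow the curve $z(\sigma)$ for real $\sigma>0$, where $\chi(\sigma)\neq0$. Since $z(0)=0$, the curve starts in $\Omega_+$ or $\Omega_-$. By Eq.~(\ref{eq:chi}), it can change chamber only at a positive eigenvalue $\sigma_0$ of some $\bar{\mathbf{A}}_i$. Let $B$ be the set of all $i$ for which $\bar{\mathbf{A}}_i$ has this eigenvalue, and let $I$ be its complement.

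Write $z_i=u_i/d_i$, where $d_i=\det(\sigma I-\bar{\mathbf{A}}_i)$ and $u_i$ is a polynomial. Then $\chi=\det[\diag u-(\diag d)J]$, and so
\[
0\neq\chi(\sigma_0)=P_I(z_I(\sigma_0))\prod_{i\in B}u_i(\sigma_0)\prod_{i\in I}d_i(\sigma_0).
\]
Hence $|z_i|\to\infty$ as $\sigma\to\sigma_0$ for $i\in B$, while $z_I$ tends to a point inside a chamber of $P_I$. By Lemma~\ref{le:corner}, the chambers visited just before and just after $\sigma_0$ contain corners whose signs agree on $I$. Their distance is at most $|B|$.

For large $\sigma$ the curve lies in the corner of $(\sgn\alpha_i)_i$. The distance from this chamber to $[\one]$ is at most the number of negative $\alpha_i$, and each of these requires an unstable FM of a fast part. Adding the distances proves the lower bound on $\nu$.

\subsection{\label{sec:suff}Sufficiency}

Let $\mathcal{S}$ be the ring of real rational functions without poles in $\mathbb{H}=\{\Re\sigma\geq0\}\cup\{\infty\}$. We use the theorem of Youla, Bongiorno and Lu in the following form~\cite{ybl74,vid85}. \emph{If $a,b\in\mathcal{S}$ have no common zero in $\mathbb{H}$, and $b>0$ at all zeros of $a$ in $[0,\infty]$, then $b+ma$ has no zero in $\mathbb{H}$ for some $m\in\mathcal{S}$.}

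\emph{Step 1: a continuous solution on the real axis.} Take a walk of $M$ steps from $\Omega_\pm$ to $[\one]$. Suppose that its $l$th step flips the entry $i_l$ of a sign vector $e^l$. Define a curve $z(\sigma)$ as follows. Put $z=\pm\sigma\one$ for small $\sigma>0$, and $z=\sigma\one$ for large $\sigma$. Near $\sigma=l$, for $l=1,\dots,M$, put
\[
z_{i_l}=\frac{e^l_{i_l}}{l-\sigma},\qquad z_j=2Re^l_j\quad(j\neq i_l).
\]
Join these pieces by paths inside the successive chambers of the walk. Now set
\[
d_i(\sigma)=\prod_{l:\,i_l=i}\frac{\sigma-l}{\sigma+1},\qquad n_i(\sigma)=\frac{d_i(\sigma)z_i(\sigma)}{\sigma}.
\]
The functions $n_i$ extend continuously to $[0,\infty]$, with $n_i(\infty)=1$. Consider
\begin{equation}
Q(\sigma,n)=\frac{\det\left[\sigma\diag n-(\diag d(\sigma))J\right]}{\sigma(\sigma+1)^{N-1}} .
\label{eq:Q}
\end{equation}
This is affine in each $n_i$. Its coefficients belong to $\mathcal{S}$ because $\det J=0$, and $Q(\infty,n)=\prod_in_i$.

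Along our curve the numerator equals $P(z)\prod_id_i$, so $Q\neq0$ for positive $\sigma\neq1,\dots,M$. At $\sigma=0$, $Q\neq0$ because $P(\pm\sigma\one)$ has a simple zero. At $\sigma=l$, $Q\neq0$ because $n_{i_l}(l)\neq0$ and the complementary principal submatrix is diagonally dominant. Thus $Q(\sigma,n(\sigma))>0$ on $[0,\infty]$.

\emph{Step 2: the first $N-1$ controllers.} By the Weierstrass theorem, we can replace $n_1,\dots,n_{N-1}$ by polynomials in $(\sigma+1)^{-1}$ with constant term $1$, while keeping $Q>0$ on $[0,\infty]$. Then $Q=a\,n_N+b$ with $a,b\in\mathcal{S}$, $a(\infty)=1$ and $b(\infty)=0$. Moreover, $b>0$ at every zero of $a$ in $[0,\infty)$. We next remove the non-real common zeros of $a$ and $b$.

The polynomial $P$ is irreducible over $\mathbb{C}$. Otherwise its two factors would depend on complementary sets of variables, and some link $ij$ would join these sets. The coefficient of $\prod_{k\neq i,j}z_k$ in $P$ would then be a polynomial in $z_i$ times a polynomial in $z_j$. But it equals $(z_i-J_{ii})(z_j-J_{jj})-J_{ij}J_{ji}$, which does not factor.

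Write $P=Xz_N+Y$. Then $X$ and $Y$ are coprime, so their common zero set $\mathcal{Z}\subset\mathbb{C}^{N-1}$ is empty or has real codimension at least four. A non-real $\sigma$ is a common zero of $a$ and $b$ exactly when $(\sigma n_i/d_i)_{i<N}\in\mathcal{Z}$.

Add $\kappa_i(\sigma+1)^{-1}+\kappa_i'(\sigma+1)^{-2}$ to $n_i$ for each $i<N$. For a fixed non-real $\sigma$, the map from the real parameters $(\kappa,\kappa')$ to $(\sigma n_i/d_i)_{i<N}$ is an affine bijection $\mathbb{R}^{2N-2}\to\mathbb{C}^{N-1}$. The triples $(\sigma,\kappa,\kappa')$ that give a non-real common zero thus form a semialgebraic set of dimension at most $2N-4$. Its projection to $\mathbb{R}^{2N-2}$ has empty interior. We choose the parameters outside this projection, and small enough to keep $Q>0$ on $[0,\infty]$.

\emph{Step 3: the last controller.} The quoted theorem now applies to the pair $a/(\sigma+1)$ and $a+b$. It gives $m\in\mathcal{S}$ such that $Q$ has no zero in $\mathbb{H}$ when $n_N=1+m/(\sigma+1)$.

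Put $k_i=n_i/d_i$, so that $k_i(\infty)=1$. Since $Q\neq0$ at $\sigma=l$, row $i_l$ in Eq.~(\ref{eq:Q}) shows that $n_{i_l}(l)\neq0$. The poles of $k_i$ in $\mathbb{H}$ are therefore exactly the simple zeros of $d_i$. Realize the $k_i$ by Eq.~(\ref{eq:real}). Then
\[
\frac{\chi(\sigma)}{\sigma}=Q\,(\sigma+1)^{N-1}\prod_i\frac{\det(\sigma I-\bar{\mathbf{A}}_i)}{d_i(\sigma)}
\]
has no root with $\Re\sigma\geq0$. By Lemma~\ref{le:red}, the controller stabilizes the state. It has $M$ unstable degrees of freedom, located at the oscillators $i_1,\dots,i_M$. This proves Proposition~\ref{pr:dist}.

\section{\label{sec:class}Chambers of reciprocal and non-reciprocal networks}

It remains to decide which corners lie in the same chamber. We shall use the following observation several times. When a cycle is split into two along a chord, the ratio $W/W'$ is multiplicative. So is $\sgn W$, if $J_{ij}J_{ji}>0$ on all links. Hence, if some cycle has $W\neq W'$, or $WW'<0$, or (under the last condition) $W<0$, then some chordless cycle has the same property.

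\subsection{Moves along a link and along a cycle}

\begin{lemma}
\label{le:link}
If $i\neq j$ and $e_ie_jJ_{ij}J_{ji}<0$, then flipping both $e_i$ and $e_j$ does not change $[e]$.
\end{lemma}

\begin{proof}
On the line $z_i=J_{ii}+te_i$, $z_j=J_{jj}+te_j$ we have $P_{\{i,j\}}=t^2e_ie_j-J_{ij}J_{ji}\neq0$. This line joins the two corners of $P_{\{i,j\}}$ in question. Apply Lemma~\ref{le:corner}(b).
\end{proof}

The next lemma is where non-reciprocity enters.

\begin{lemma}
\label{le:cycle}
Let $C$ be a chordless cycle with $W\neq W'$. Fix the signs outside $C$. Then all sign vectors with $W\prod_{i\in C}e_i<0$ give the same chamber. The same holds with $W'$ in place of $W$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:corner}(b), we may take $C=(1,\dots,L)$ to be the whole network. Flips of two neighboring signs connect all sign vectors with a given product. It is therefore enough to show that $e_1$ and $e_2$ can be flipped together when $W\prod_ie_i<0$. Put $\omega=J_{12}J_{21}$. If $e_1e_2\omega<0$, Lemma~\ref{le:link} applies, so let $e_1e_2\omega>0$.

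Let $I=\{3,\dots,L\}$ and $D=P_I(z_I)\neq0$. The block of $\diag z-J$ indexed by $I$ is tridiagonal. The entries $(3,L)$ and $(L,3)$ of its inverse are $J_{34}\cdots J_{L-1,L}/D$ and $J_{43}\cdots J_{L,L-1}/D$, with empty products for $L=3$. Taking the Schur complement thus replaces $J_{12}$ by $J_{12}+W'/(J_{21}D)$, and $J_{21}$ by $J_{21}+W/(J_{12}D)$. We obtain
\begin{equation}
P=D\left[\hat z_1\hat z_2-\Theta(D)\right],\qquad \Theta(D)=\frac{(\omega D+W)(\omega D+W')}{\omega D^2},
\label{eq:schur}
\end{equation}
where $\hat z_1$ and $\hat z_2$ are $z_1$ and $z_2$ shifted by functions of $z_I$.

Start in the corner of $e_I$ and vary $z_3$ alone. Then $D$ is affine with non-zero slope. So, within the chamber of $P_I$ containing that corner, $D$ takes every value of the sign $\prod_{i\in I}e_i$. Our two inequalities show that this sign is $-\sgn(W\omega)$. In particular, the value $D=-W/\omega$ is attained. Since $W\neq W'$, the function $\Theta$ changes sign there. We can therefore fix $z_I$ in this chamber so that $e_1e_2\Theta(D)<0$.

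By Eq.~(\ref{eq:schur}), $P\neq0$ on the whole line $(\hat z_1,\hat z_2)=t(e_1,e_2)$. By Lemma~\ref{le:corner}(b), the two ends of this line lie in $[e]$ and in $[(-e_1,-e_2,e_I)]$. The statement for $W'$ follows by reversing the orientation of $C$.
\end{proof}

Suppose that some cycle has $WW'<0$, and take a chordless one. Lemma~\ref{le:cycle}, used with both weights, shows that any two signs on it can be flipped without any condition.

This property spreads through the graph. Suppose it holds on a set containing distinct vertices $i$ and $k$, and let $j$ be a new neighbor of $i$. If Lemma~\ref{le:link} does not allow the flip of $(i,j)$, then flip $(i,k)$, next $(i,j)$, which is now allowed, and finally $(i,k)$ again. By connectedness, $[e]$ depends only on $\prod_ie_i$. The only chambers are then $\Omega_+$ and $\Omega_-$, and
\begin{equation}
\nu=0\quad\text{if some cycle has }WW'<0.
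\label{eq:twist}
\end{equation}

\subsection{Levels and reciprocal networks}

Suppose now that $WW'>0$ on every cycle. Then there are signs $\eta_i$, unique up to a common reversal, such that
\[
S=(\diag\eta)J\quad\text{satisfies}\quad S_{ij}S_{ji}>0\ \text{ on every link.}
\]
Let $p$ be the number of negative $\eta_i$. The \emph{level} of $e$ is the number of negative entries of the vector $(\eta_ie_i)_i$.

Lemma~\ref{le:link} allows us to exchange two different entries of this vector across any link. Transpositions along the links of a connected graph generate all permutations. Hence all corners of level $k$ lie in one chamber $V_k$. The graph of chambers is the path
\[
V_0 - V_1-\cdots-V_N,
\]
possibly with some vertices identified, and the target is $[\one]=V_p$. Only levels of equal parity can be identified, because $\sgn P=(-1)^{k+p}$ on $V_k$.

Each step between $V_k$ and $V_{k+1}$ can be made by flipping any prescribed entry of a suitable sign vector. Together with Sec.~\ref{sec:suff}, this proves that the unstable degrees of freedom can be distributed arbitrarily.

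\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Take $\eta_i=\sgn E_i$. The matrix $E(\diag z-J)$ is symmetric, so its number of negative eigenvalues is constant on each chamber. Taking $z=te$ with $t\to\infty$ shows that this number is $k$ on $V_k$. Thus the $N+1$ chambers $V_k$ are distinct.

At $z=0$ the matrix has $q$ negative eigenvalues and a one-dimensional kernel. Therefore $\{\Omega_+,\Omega_-\}=\{V_q,V_{q+1}\}$, and Proposition~\ref{pr:dist} gives Eq.~(\ref{eq:rec}).

If $J_{ij}J_{ji}>0$ on all links, we can take $E>0$. Then $p=0$ and $\nu=q$. Since $J$ is similar to $E^{-1/2}(EJ)E^{-1/2}$, it has real spectrum and exactly $q$ positive eigenvalues.
\end{proof}

\subsection{Non-reciprocal networks}

Call a cycle positive or negative according to the common sign of its two weights in $S$. These weights are $W\prod_{i\in C}\eta_i$ and $W'\prod_{i\in C}\eta_i$.

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
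By Eq.~(\ref{eq:twist}) we may assume that levels are defined. Take a chordless non-reciprocal cycle $C$ of length $L$. Let $j$ negative entries of $(\eta_ie_i)_i$ lie on $C$, and $j'$ outside it. Lemma~\ref{le:cycle} gives
\begin{equation}
V_{j+j'}=V_{j+j'+2}\qquad(0\leq j\leq L-2,\quad 0\leq j'\leq N-L),
\label{eq:merge}
\end{equation}
where $j$ must be odd if $C$ is positive, and even if $C$ is negative.

If the graph is a ring, all levels of one parity form a single chamber. This is the only chamber with its sign of $P$, so it is $\Omega_+$ or $\Omega_-$. It is equal or adjacent to every $V_k$, and so $\nu\leq1$.

If the graph is not a ring, then $N>L\geq3$. The allowed values of $j$ run in steps of two from $0$ or $1$ up to $L-3$ or $L-2$. Since $j'$ takes at least two consecutive values, $j+j'$ takes every value from $1$ to $N-3$. Thus
\begin{equation}
V_k=V_1\ \text{ for odd }k,\qquad V_k=V_2\ \text{ for even }k\qquad(1\leq k\leq N-1).
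\label{eq:four}
\end{equation}
There are at most four chambers, namely $V_0$, $V_1$, $V_2$ and $V_N$.

Any two chambers of equal parity have a common neighbor, $V_1$ or $V_2$. One of $\Omega_\pm$ has the parity of the target, and so $\nu\leq2$. If $N$ is even, all odd levels form one chamber, and $\nu\leq1$ follows as for a ring.
\end{proof}

\subsection{Exact values}

Call $V_0$ or $V_N$ \emph{isolated} if it contains no corner of any other level.

\begin{lemma}
\label{le:end}
If $S$ has a negative chordless cycle that is not reciprocal, then $V_0=V_2$. If $S$ has no negative cycle, then $V_0$ is isolated. In the latter case, $V_0\in\{\Omega_+,\Omega_-\}$ if and only if $S_{ij}\geq0$ for all $i\neq j$. The same statements hold with $-S$, $V_N$, $V_{N-2}$ in place of $S$, $V_0$, $V_2$.
\end{lemma}

\begin{proof}
The first statement is Eq.~(\ref{eq:merge}) with $j=j'=0$. If all cycles are positive, there is a diagonal sign matrix $\Sigma$ such that $\Sigma S\Sigma$ has non-negative off-diagonal entries. Let $\lambda(z)$ be the Perron--Frobenius eigenvalue, that is, the rightmost eigenvalue, of the irreducible matrix $\Sigma S\Sigma-\diag(\eta_iz_i)$.

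We have $P\neq0$ where $\lambda<0$, and $P=0$ where $\lambda=0$. So $\{\lambda<0\}$ is a union of chambers. It contains the corner of level $0$ by Gershgorin's theorem. It contains no other corner, since $\lambda(z)\geq S_{ii}-\eta_iz_i$ for every $i$. By Lemma~\ref{le:corner}(a), this set equals $V_0$, which is therefore isolated.

Since $\lambda(t\eta)=\lambda(0)-t$, the origin lies on the boundary of $V_0$ exactly when $\lambda(0)=0$. The kernel of $\Sigma S\Sigma$ is spanned by $\Sigma\one$. By the Perron--Frobenius theorem, $\lambda(0)=0$ exactly when this vector has entries of one sign, that is, when $\Sigma S\Sigma=S$. The last statement follows by reversing $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
If some cycle has $WW'<0$, then $J$ is neither balanced nor polarized, and Eq.~(\ref{eq:twist}) applies. Otherwise we use Eq.~(\ref{eq:four}) and Lemma~\ref{le:end}. As no chordless cycle is reciprocal, $V_0$ is isolated exactly when $S$ has no negative cycle, and $V_N$ is isolated exactly when $-S$ has none. Every chamber that is not isolated equals $V_1$ or $V_2$.

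It follows that the target is isolated exactly when $J$ is balanced. It also follows that one of $\Omega_\pm$ is isolated exactly when $J$ is polarized. They cannot both be isolated, since $S$ and $-S$ cannot both have non-negative off-diagonal entries.

Suppose that $J$ is not balanced, so that the target is $V_1$ or $V_2$. If $J$ is not polarized, then $\{\Omega_+,\Omega_-\}=\{V_1,V_2\}$ and $\nu=0$. If $J$ is polarized, choose $\eta$ so that $S_{ij}\geq0$ for $i\neq j$. Then $\{\Omega_+,\Omega_-\}=\{V_0,V_1\}$ with $V_0$ isolated, and $p>0$ is the number of contrarians. Hence $\nu=0$ for odd $p$, and $\nu=1$ for even $p$.

Suppose that $J$ is balanced, and take $\eta=\one$. The target is the isolated chamber $V_0$, whose only neighbor is $V_1$. By Lemma~\ref{le:end}, $\nu=0$ exactly when there is no repulsive link. If there is one, then $\nu=1$ unless the chamber of odd level at the origin is an isolated $V_N$.

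This exception occurs exactly when $N$ is odd and all links are repulsive. Then the other chamber at the origin is $V_2$, and $\nu=2$. Finally, a network with only repulsive links is balanced exactly when its graph is bipartite.
\end{proof}

\begin{proposition}
\label{pr:ring}
Assume (A1) and (A2), and let the graph be a ring with $W\neq W'$. If $W<0$ or $W'<0$, then $\nu=0$. Otherwise let $\tilde S$ be the symmetric matrix with $\tilde S_{ii}=S_{ii}$ and $\tilde S_{ij}=\sgn(S_{ij})\sqrt{S_{ij}S_{ji}}$. Then $\nu=0$ if $\tilde S$ has exactly $p$ positive eigenvalues, and $\nu=1$ if not.
\end{proposition}

\begin{proof}
If one weight is negative, Lemmas~\ref{le:corner} and~\ref{le:cycle} show that $\{P>0\}$ is a single chamber, and so $\nu=0$.

Let both weights be positive, and put $\tilde P(z)=\det[\diag z-(\diag\eta)\tilde S]$. The expansions of $P$ and $\tilde P$ differ only in the two terms that go around the ring. Hence $\tilde P-P=W+W'-2\sqrt{WW'}>0$.

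The symmetric matrix $\diag(\eta_iz_i)-\tilde S$ is therefore invertible wherever $P\geq0$. On the closure of a chamber $V_k$ with $P>0$, it has exactly $k$ negative eigenvalues. Evaluating at $z=0$ shows that the target $V_p$ is one of $\Omega_\pm$ exactly when $\tilde S$ has $p$ positive eigenvalues. In the other case $\nu=1$, by Theorem~\ref{th:main}(b).
\end{proof}

\subsection{Summary and limitations}

Under (A1) and (A2), the number $\nu$ is now explicit for all reciprocal networks, for all rings, and for all networks without reciprocal chordless cycles. If reciprocal and non-reciprocal chordless cycles coexist, we know that $\nu\leq2$. In that case Lemma~\ref{le:end} does not always decide whether $V_0$ and $V_N$ are isolated, and we do not give a closed formula. One-way links are not covered.

The lower bounds concern the controllers and the notion of stabilization of Sec.~\ref{sec:contr}. They make no claim about gains that grow as $\varepsilon\to0$, or about decay rates of order $o(\varepsilon)$.

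The construction in Sec.~\ref{sec:suff} needs the period $T_\varepsilon$, the matrix $J$, and the two averages in Eq.~(\ref{eq:real}) for each oscillator. Thus the controllers operate locally, but they are designed together. We do not bound their number of stable variables. Also, an oscillator with its slow controller need not remain stable if its links are cut.

\section{\label{sec:ex}Demonstration on Landau--Stuart oscillators}

Take identical Landau--Stuart oscillators with the cycle $(\cos t,\sin t)$. Let the first coordinate be the output, and add
\[
r_i+2\varepsilon\sum_{j\neq i}J_{ij}(s_j-s_i)
\]
to its equation. The in-phase orbit has period $2\pi$ for every $\varepsilon$, and $h_i=\sum_{j\neq i}J_{ij}\sin(\theta_j-\theta_i)$. Thus every matrix $J$ with zero row sums occurs. Assumption (A1) holds, and one can take $\beta_i=s_i(t-\pi/2)$ in Eq.~(\ref{eq:real}).

For two oscillators joined by a repulsive link, $\nu=1$. An unstable degree of freedom is necessary, and one is enough for the pair.

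For $N\geq3$ oscillators with equal all-to-all repulsion, $\nu=N-1$. After an arbitrarily small generic change of the link weights, $\nu=0$ for odd $N$ and $\nu=1$ for even $N$. The state still has $N-1$ unstable directions.

The mechanism of this jump can be seen in the triangle
\[
J=\begin{pmatrix}0&-1&1\\-1&0&1\\1&1+\delta&-2-\delta\end{pmatrix},
\]
for which
\[
P=(z_1z_2-1)(z_3+2+\delta)-(1+\delta)z_1-z_2+2+\delta .
\]
At $\delta=0$ the eigenvalues are $1$, $0$ and $-3$, so $\nu=1$. For small $\delta>0$ both weights of the ring are negative and unequal, so $\nu=0$.

A stable controller must lead the curve $z(\sigma)$ from the origin to the positive corner inside $\{P>0\}$. On the way, the curve crosses the surface $z_1z_2=1$, $z_1>0$, on which
\[
P=\frac{(1-z_1)\left[(1+\delta)z_1-1\right]}{z_1}.
\]
It must therefore pass through the window $(1+\delta)^{-1}<z_1<1$. This window closes when the triangle becomes reciprocal.

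\section{\label{sec:conc}Conclusions and discussions}

For weakly and mutually coupled oscillators satisfying (A1) and (A2), local delayed feedback can stabilize any locked state without changing it. The cost in unstable degrees of freedom is governed by reciprocity. In a reciprocal network, the inertia of a symmetric matrix gives an integer-valued obstruction, which can be as large as $N-1$. One non-reciprocal cycle reduces the cost to at most two. Theorem~\ref{th:exact} shows that this bound is attained, and that for generic networks other than trees and rings the cost depends only on the signs of the couplings.

The triangle above also shows that, close to reciprocity, a controller with few unstable degrees of freedom may need fine tuning. It would be useful to know how the attainable stability margin depends on the ratios $W/W'$. Another open question is how the count changes if every controlled oscillator must also be stable in isolation.

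\appendix

\section{\label{app:orbit}The locked periodic orbit}

We recall the standard persistence argument~\cite{hi97}, since we also need the monodromy matrix. Near $\bm{\xi}_i(0)$ use coordinates $(\theta_i,\rho_i)$, where $\theta_i$ is the asymptotic phase and $\rho_i=0$ on the cycle. The gradient of $\theta_i$ on the cycle is $\mathbf{v}_i$. The control-free flow over the time $T+\varepsilon T_1$ therefore changes the phases, modulo $T$, by
\[
\varepsilon\left[T_1\one+Th(\theta)+\mathcal{O}(|\rho|+\varepsilon)\right],
\]
where the bracket is a smooth function. At $\varepsilon=0$ this map fixes the set $\rho=0$ pointwise. Its derivative at the origin is $\diag(I,\Psi)$, where $\Psi$ has spectral radius less than one.

In the fixed point equations, divide the phase equations by $\varepsilon$ and set $\theta_1=0$. By (A2), $J$ has rank $N-1$ and $\one$ is not in its range. The implicit function theorem then gives a solution $(\theta,\rho,T_1)$ that is smooth in $\varepsilon$, with $\theta,\rho=\mathcal{O}(\varepsilon)$. This is the locked orbit. In these coordinates, the phase block of its monodromy matrix is
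\begin{equation}
I+\varepsilon TJ+\mathcal{O}(\varepsilon^2).
\label{eq:mon}
\end{equation}

\section{\label{app:floq}Floquet multipliers of the controlled network}

Here we prove Lemma~\ref{le:red}. Replace $\mathbf{w}_i$ by $\varepsilon\mathbf{w}_i$. Then $\dot{\mathbf{w}}_i=\varepsilon\mathbf{A}_i\mathbf{w}_i+\mathbf{b}_i\Delta_i$, and the slow part contributes $\varepsilon\mathbf{c}_i^T\mathbf{w}_i$ to $r_i$.

The coefficients in Eqs.~(\ref{eq:contr}) multiply quantities that vanish on the orbit, so their variations do not enter the linearization. The variational equation thus has the form
\[
\dot U=\mathcal{A}(t)U+\mathcal{B}(t)\left[U(t-\tau)-U(t)\right],
\]
with $\tau$-periodic coefficients. Let $\Phi(\gamma,\varepsilon)$ be the monodromy matrix of $\dot U=(\mathcal{A}+\gamma\mathcal{B})U$, written in the coordinates of Appendix~\ref{app:orbit}. It is entire in $\gamma$ and smooth in $\varepsilon$.

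When the delay equals the period, the non-zero FMs are the zeros of
\[
\mathcal{D}(\mu,\varepsilon)=\det\left[\mu I-\Phi(\mu^{-1}-1,\varepsilon)\right],
\]
and their algebraic multiplicities are the orders of these zeros. This result of Kaashoek and Verduyn Lunel is contained in Lemma~3.4 and Proposition~4.4 of Ref.~\cite{dw22}.

At $\gamma=\varepsilon=0$, the variations $\delta\mathbf{w}_i$ are constant, and $\delta\mathbf{y}_i$ drives $\delta\mathbf{x}_i$ without being driven by it. By admissibility, the eigenvalue $1$ of $\Phi(0,0)$ is semisimple, with multiplicity $N'=N+\sum_i\dim\mathbf{w}_i$. Its right Floquet modes are the phase shifts $\delta\mathbf{x}_i=\dot{\bm{\xi}}_i$ and the constant $\delta\mathbf{w}_i$. The dual left modes are the curves $\mathbf{v}_i$, each completed by a periodic $\mathbf{y}_i$-component $\tilde{\mathbf{v}}_i$, and the coordinates of $\delta\mathbf{w}_i$.

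Projected onto these modes, the first derivatives of $\Phi$ at $(0,0)$ are
\begin{equation}
\partial_\gamma\Phi:\ \begin{pmatrix}\diag C&0\\ \bar{\mathbf{b}}&0\end{pmatrix},\qquad
\partial_\varepsilon\Phi:\ T\begin{pmatrix}J&\bar{\mathbf{c}}^T\\0&\bar{\mathbf{A}}\end{pmatrix}.
\label{eq:der}
\end{equation}
Here $\bar{\mathbf{A}}$, $\bar{\mathbf{b}}$ and $\bar{\mathbf{c}}$ are block diagonal over the oscillators, and $C_i=T\langle(\varphi_iK_i+\tilde{\mathbf{v}}_i^T\mathbf{a}_i)\dot s_i\rangle$.

The first matrix is the integral of $\mathcal{B}$ between the left and right modes. For the second, note that at $\gamma=0$ the subspace $\delta\mathbf{y}=\delta\mathbf{w}=0$ is invariant and carries the control-free equation. Equation~(\ref{eq:mon}) then gives the first column. The second column follows by variation of constants, since $\delta\mathbf{w}_i$ acts only through $\varepsilon\mathbf{A}_i\delta\mathbf{w}_i$ and through the input $\varepsilon\mathbf{c}_i^T\delta\mathbf{w}_i$.

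Split $\mu I-\Phi$ into blocks along this eigenspace and its invariant complement. Near $(\mu,\varepsilon)=(1,0)$, the complementary block is invertible and the off-diagonal blocks are of first order. Their contribution to the Schur complement is therefore of second order.

First apply this to one uncoupled oscillator with its fast part alone. Its characteristic function is
\[
\mathcal{D}_i(\mu)=(\mu-1)(1+C_i)\prod_k(1-\mu_k)+\mathcal{O}\big((\mu-1)^2\big).
\]
Here the $\mu_k$ are the non-trivial FMs of the free oscillator and the FMs of $\dot{\mathbf{y}}_i=\mathbf{F}_i\mathbf{y}_i$.

We now argue as in Ref.~\cite{hoo12}. By admissibility, $\mathcal{D}_i$ has a simple zero at $1$ and none in $(1,\infty)$. It is positive for large real $\mu$. Hence $(1+C_i)\prod_k(1-\mu_k)>0$. So $\alpha_i=(1+C_i)^{-1}$ is well defined. It is negative only if some real $\mu_k$ exceeds $1$, and such a $\mu_k$ belongs to the controller.

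For the whole network, $\mathcal{D}(\mu,0)=(\mu-1)^{N'-N}\prod_i\mathcal{D}_i(\mu)$. The zeros of $\mathcal{D}$ are uniformly bounded for small $\varepsilon$, because $\Phi(\mu^{-1}-1,\varepsilon)$ is bounded for $|\mu|\geq1/2$. By Rouch\'e's theorem, exactly $N'$ zeros lie near $1$, and all others remain in a fixed disc of radius less than one.

Substitute $\mu=e^{\varepsilon T\sigma}$, so that $\gamma=-\varepsilon T\sigma+\mathcal{O}(\varepsilon^2)$. By Eq.~(\ref{eq:der}), $\varepsilon^{-N'}\mathcal{D}$ converges, locally uniformly in $\sigma$, to a non-zero multiple of
\[
\det\begin{pmatrix}\sigma\diag(\alpha_i^{-1})-J&-\bar{\mathbf{c}}^T\\ \sigma\bar{\mathbf{b}}&\sigma I-\bar{\mathbf{A}}\end{pmatrix}=\chi(\sigma).
\]
This polynomial has degree $N'$, and it vanishes at $\sigma=0$ because $\det J=0$.

By Hurwitz's theorem, the $N'$ multipliers near $1$ are $\exp[\varepsilon T(\sigma_k+o(1))]$, where the $\sigma_k$ are the roots of $\chi$. One of them is the trivial FM. The others satisfy $|\mu|\leq e^{-c\varepsilon}$ for some $c>0$ exactly when all roots of $\chi(\sigma)/\sigma$ have negative real part. This proves Lemma~\ref{le:red}.

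\end{document}
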